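# Optimal rates for efficiently learning nonparametric Gaussian mixtures in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation for a Gaussian location mixture in $\mathbb R^d$ whose mixing distribution is an arbitrary probability measure on a ball of fixed radius. When the sample size $n$ is polynomial in $d$, the minimax squared error is $\sqrt{d/n}$, up to a logarithmic factor. We give a polynomial-time spectral estimator whose squared error, up to an arbitrarily small power of $n$, is

$$\psi(n,d)=\max_{j\ge1}\ \min\Big\{\sqrt{d^j/n},\ n^{-(j-1)/(3j-2)}\Big\}.$$

We also prove that low-degree estimators cannot improve this exponent, for any polynomial relation between $n$ and $d$. Thus the minimax exponent is efficiently attainable up to $n=d^2$. Beyond that point a gap opens, and the low-degree rate passes through infinitely many power-law regimes. The estimator relies on a bound on the dimension of nearly symmetric tensor subspaces, which we derive from the strong subadditivity of von Neumann entropy.

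## 1 Introduction

Gaussian mixtures are among the oldest models in statistical learning, but a basic question about them has remained unanswered: *if we only know that the mixing distribution has bounded support, how fast can the error of a polynomial-time density estimator decay in high dimension?* Three lines of work come close to it.

First, nonparametric mixtures are well understood in fixed dimension (Saha and Guntuboyina, 2020; Kim and Guntuboyina, 2022; Wang and Li, 2026). The rates contain a factor such as $(\log n)^d$, and give no information when $n$ is polynomial in $d$. Second, for a fixed number of components, Doss et al. (2023) proved that the minimax squared Hellinger error is of order $d/n$, and He and Cheng (2026) attained it in polynomial time. The constants depend on the number of components, so these results do not give the nonparametric rate. Third, Diakonikolas and Kane (2024) learn $k$-component mixtures with means of norm $O(\sqrt{\log k})$ to error $\varepsilon$ in time $\mathrm{poly}(d,k,1/\varepsilon)$. Their work does not identify how many samples an efficient algorithm needs.

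We answer the question at the level of exponents, with optimality understood in the low-degree framework. Our **main contributions** are:

**(i) The statistical rate.** For $n$ polynomial in $d$, the minimax squared error is $\sqrt{d/n}$ up to a factor $\sqrt{\log n}$. This result is elementary and serves as a reference point.

**(ii) A polynomial-time estimator.** A recursive spectral method attains the rate $\psi(n,d)$. In particular, for every $\delta>0$, it reaches total variation error $\varepsilon$ from $O\big((d/\varepsilon^4+1/\varepsilon^8)^{1+\delta}\big)$ samples. The first term has the statistically optimal exponents in Hellinger distance, and the second does not depend on the dimension.

**(iii) A matching low-degree lower bound.** No sum of functions that each depend on at most $d^c$ samples has a better exponent. This holds at $n=d^\nu$ for every $\nu>1$.

**(iv) Hellinger error and denoising.** The same estimator attains the rate $\psi(n,d)$ in squared Hellinger distance, and for the regret of empirical Bayes denoising.

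The first regimes are as follows. Only the first agrees with the minimax rate.

| $\log n/\log d$ | $[1,2]$ | $[2,4]$ | $[4,\frac{14}3]$ | $[\frac{14}3,7]$ | $[7,\frac{15}2]$ | $[\frac{15}2,10]$ |
|---|---|---|---|---|---|---|
| $\psi(n,d)$ | $\sqrt{d/n}$ | $n^{-1/4}$ | $\sqrt{d^2/n}$ | $n^{-2/7}$ | $\sqrt{d^3/n}$ | $n^{-3/10}$ |

**Further related works —** Without computational constraints, $\tilde O(kd/\varepsilon^2)$ samples suffice to learn a $k$-component location mixture in total variation (Ashtiani et al., 2018). The comparison of high-dimensional mixtures through their moment tensors is central to Doss et al. (2023).

The recursive representation of moment tensors in our algorithm is due to Liu and Li (2022) and Diakonikolas and Kane (2024). We add a step that removes the non-symmetric part of the search space before looking at new data, and we analyze the recursion without a rank assumption. For exactly symmetric tensors, our dimension bound follows from the theorem of Macaulay (1927). Related algebraic bounds underlie the small covers of Diakonikolas and Kane (2020). Our proof for nearly symmetric tensors follows the entropy argument of Han (1978), with density matrices in place of distributions.

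Low-degree lower bounds for estimation were introduced by Schramm and Wein (2022), and we use the duality approach of Sohn and Wein (2025). The closest lower bound is that of Wein (2023) for noiseless tensor decomposition. We take from it the idea of keeping only the Fourier coefficients in which different tensor entries are assigned to different components. Here, moments of all orders are observed together, at very different noise levels. We handle them through a change of coordinates in an exponential family. For a different nonparametric problem, graphon estimation, a low-degree gap was proved by Luo and Gao (2024).

## 2 Setting

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$, and let $n\ge d\ge2$. The radius $R>0$ is fixed. Constants $c,C$ may depend on $R$ and on the fixed exponents in a statement, and may change from line to line.

**Definition 2.1 (Bounded mixture).** Let $\mathcal G_d$ be the set of probability measures on $\{u\in\mathbb R^d:|u|\le R\}$. For an unknown $\Gamma\in\mathcal G_d$, we observe $n$ independent copies of $X=u+\xi$, where $u\sim\Gamma$ and $\xi\sim\gamma$ are independent. The law $P_\Gamma$ of $X$ has density $p_\Gamma=L_\Gamma\varphi$, where

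$$L_\Gamma(x)=\int e^{\langle u,x\rangle-|u|^2/2}\,d\Gamma(u).$$

**Definition 2.2 (Loss).** An estimate $q$ of $L_\Gamma$ has loss

$$\|q-L_\Gamma\|_2^2=\int\frac{(q\varphi-p_\Gamma)^2}{\varphi}\,dx,$$

where $\|\cdot\|_p$ is the norm of $L^p(\gamma)$.

By Cauchy–Schwarz, this loss bounds the squared $L^1$ distance between $q\varphi$ and $p_\Gamma$. It can also be written in terms of moments. Let $M_\ell=\mathbb E\,u^{\otimes\ell}$, and let $H_\ell(x)=\mathbb E_{g\sim\gamma}(x+\mathrm ig)^{\otimes \ell}$ be the Hermite tensor. Then

$$L_\Gamma=\sum_{\ell\ge0}\frac{\langle M_\ell,H_\ell\rangle}{\ell!},\qquad \Big\|\frac{\langle T,H_\ell\rangle}{\ell!}\Big\|_2^2\le\frac{\|T\|_F^2}{\ell!}, \tag{1}$$

with equality for symmetric $T$. Terms of different orders are orthogonal. We prove our upper bounds in the stronger norm

$$\|f\|_*^2=\sum_{\ell\ge0}6^\ell\|f_\ell\|_2^2,$$

where $f_\ell$ is the Hermite component of $f$ of degree $\ell$.

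**Definition 2.3 (Low-degree estimator).** An estimator has *coordinate degree* at most $D$ if

$$q(x)=\sum_{I\subset[n],\ |I|\le D}f_I\big(x;(X_i)_{i\in I}\big),$$

where each $f_I$ is square-integrable under $\gamma\otimes P_\Gamma^{\otimes I}$ for all $\Gamma\in\mathcal G_d$.

This class (see Kunisky, 2024) contains all estimators that are polynomials of degree $D$ in the data. It also allows arbitrary preprocessing of each sample.

**Definition 2.4 (Computational rate).** Let $\psi(n,d)$ be as in the abstract, and for real $k\ge1$ put

$$\Lambda(k,d)=\max_{j\ge1}\ \min\big\{d^j,\ k^{j/(j-1)}\big\},$$

where the term $j=1$ is $d$. Comparing the two definitions term by term gives

$$n\ge k^2\Lambda(k,d)\iff 1/k\ge\psi(n,d). \tag{2}$$

We have $\max\{d,k\}\le\Lambda(k,d)\le\max\{d,k^2\}$. Moreover, for $\kappa>0$,

$$\Lambda(d^\kappa,d)=d^{\lambda(\kappa)},\qquad\lambda(\kappa)=\max\big\{\lceil\kappa\rceil,\ \kappa+\kappa/\lceil\kappa\rceil\big\}. \tag{3}$$

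The function $\lambda$ is continuous and nondecreasing, and $\lambda(\kappa)>\kappa$.

## 3 Main results

We first determine the rate without computational constraints. We then construct the efficient estimator and show that its exponent is optimal among low-degree estimators. Finally, we transfer its guarantee to two other losses.

### 3.1 Statistically optimal rate

**Theorem 3.1 (Minimax rate).** *Fix $A\ge1$. For $d$ large enough and $d\le n\le d^A$,*

$$c\sqrt{d/n}\ \le\ \inf_q\sup_{\Gamma\in\mathcal G_d}\mathbb E\|q-L_\Gamma\|_2^2\ \le\ C\sqrt{d\log n/n}.$$

*The same bounds hold for the squared Hellinger loss.*

The proof is in Appendix A. In terms of sample size, error $1/k$ costs about $k^2d$ samples. The next two theorems replace the factor $d$ by $\Lambda(k,d)$.

### 3.2 A polynomial-time spectral estimator

View $M_{2j}$ as a positive semidefinite operator on $(\mathbb R^d)^{\otimes j}$:

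$$A_j=\mathbb E\big[u^{\otimes j}(u^{\otimes j})^\top\big],\qquad\operatorname{tr}A_j\le R^{2j}.$$

Apart from its top $k$ eigenvalues, all are at most $R^{2j}/k$. Discarding them costs a squared Frobenius error of order $1/k$. Finding the leading directions within a search space of dimension $N$ requires the noise level $\sqrt{N/n}$ to be below $1/k$, that is, $n\gtrsim k^2N$. The algorithm keeps $N$ small.

Write $P_V$ for the orthogonal projection onto $V$. For $j\ge2$, let $\tau_j$ exchange the last two factors of $(\mathbb R^d)^{\otimes j}$. Then $Q_j=(I-\tau_j)/2$ is an orthogonal projection that annihilates every $u^{\otimes j}$. Projections and the pairing $\langle\cdot,\cdot\rangle$ are extended linearly to complex tensors, without conjugation.

---

**Algorithm 1: Recursive spectral estimator**

**Input:** the samples, an integer $k\ge1$, and a tolerance $\eta\in(0,1/4]$.

1. *Data splitting.* Let $J\ge1$ be the least integer with $\sum_{\ell>2J}(6R^2)^\ell/\ell!\le1/k$. Split the data into $J+1$ batches of size $m=\lfloor n/(J+1)\rfloor$. Replace each sample $X$ by $\zeta=X+\mathrm ig$, with a fresh $g\sim\gamma$.

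2. *Subspace learning.* Set $V_0=\mathbb R$. For $j=1,\dots,J$:
   - Put $E_j=V_{j-1}\otimes\mathbb R^d$.
   - If $j=1$, put $U_1=E_1$. Otherwise let $U_j$ be spanned by the eigenvectors of $B_j=P_{E_j}Q_j|_{E_j}$ with eigenvalue at most $\eta$.
   - Let $\hat A_j$ be the average over batch $j$ of $\operatorname{Re}(vv^\top)$, where $v=P_{U_j}\zeta^{\otimes j}$, viewed as an operator on $U_j$.
   - Let $V_j$ be spanned by the top $\min\{k,\dim U_j\}$ eigenvectors of $\hat A_j$.

3. *Moment estimation.* For $0\le\ell\le2J$, let $\hat M_\ell$ be the average over the last batch of $\operatorname{Re}\,(P_{V_{\lfloor\ell/2\rfloor}}\otimes P_{V_{\lceil\ell/2\rceil}})\zeta^{\otimes\ell}$.

**Output:** with fresh $g_1,\dots,g_k\sim\gamma$, the polynomial

$$q(x)=\frac1k\sum_{t=1}^k\sum_{\ell=0}^{2J}\frac{\operatorname{Re}\langle\hat M_\ell,(x+\mathrm ig_t)^{\otimes\ell}\rangle}{\ell!}.$$

---

**Theorem 3.2 (Efficient rate).** *For every $\delta>0$ there is an estimator such that, for all $n\ge d\ge2$,*

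$$\sup_{\Gamma\in\mathcal G_d}\mathbb E\|q-L_\Gamma\|_*^2\le Cn^\delta\,\psi(n,d).$$

*It is Algorithm 1 with $k,\eta$ depending only on $n,d,R,\delta$, or the constant $1$ when that already meets the bound. It can be computed and evaluated with $\mathrm{poly}(n)$ arithmetic operations and eigendecompositions of matrices of size $\mathrm{poly}(n)$.*

The proof is in Appendix B.

*Remark (Origin of the regimes).* The space $E_j$ can have dimension $kd$. Its nearly symmetric part $U_j$ has dimension at most about $k^{j/(j-1)}$, whatever the data (Lemma B.1). It also has dimension at most $d^j$. These two bounds give the two families of regimes in $\psi$.

### 3.3 Optimality among low-degree estimators

**Theorem 3.3 (Low-degree lower bound).** *Fix $\nu>1$ and $\delta>0$, and let $n=\lfloor d^\nu\rfloor$. There is $c>0$ such that, for $d$ large enough, every estimator of coordinate degree at most $d^c$ satisfies*

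$$\sup_{\Gamma\in\mathcal G_d}\mathbb E\|q-L_\Gamma\|_2^2\ge c\,d^{-\delta}\,\psi(n,d).$$

The proof is in Appendix C. The hard mixing distribution is uniform on $k$ random antipodal pairs in a known subspace of dimension $r$, with $r^{j-1}\ll k\le r^j$. Its odd moments vanish. Its moments of order below $2j$ can be estimated accurately, but low-degree functions of them say almost nothing about $M_{2j}$. The remaining moments are too noisy to help while $n\ll k^2r^j$.

*Remark (Finite mixtures).* The hard instances have $2k$ components, so the gap also occurs for finite mixtures. For $k=d^\kappa$ with $1/2<\kappa\le1$, a loss below a small constant times $1/k$ is attainable from $\tilde O(k^2d)$ samples. By Proposition C.1, estimators of coordinate degree $d^{o(1)}$ need $k^{4-o(1)}$ samples.

### 3.4 Hellinger error and empirical Bayes denoising

Let $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The Bayes denoiser is $b_\Gamma(x)=\mathbb E[u\mid X=x]=\nabla L_\Gamma(x)/L_\Gamma(x)$. The regret of a denoiser $\hat b$ on a fresh observation is $\int|\hat b-b_\Gamma|^2dP_\Gamma$. This is also the squared error of $\hat b(x)-x$ as an estimate of the score $\nabla\log p_\Gamma$.

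**Corollary 3.4.** *Let $q$ be the estimator of Theorem 3.2. Let $\hat p$ be the density proportional to $q_+\varphi$, or $\varphi$ if $q_+=0$. Let $\hat b$ be the projection of $\nabla q/q$ onto the ball of radius $R$ where $q>0$, and zero elsewhere. Then, uniformly over $\mathcal G_d$,*

$$\mathbb E\,d_H^2(\hat p,p_\Gamma)+\mathbb E\int|\hat b-b_\Gamma|^2\,dP_\Gamma\le Cn^\delta\psi(n,d).$$

The proof is in Appendix D.

## 4 Conclusion and limitations

For bounded Gaussian mixtures in high dimension, a spectral method attains the minimax exponent for $n\le d^2$, and no low-degree estimator does so at any larger power of $d$. In every regime, the exponent is determined by the size of the space of symmetric tensors that must be searched to pass from one moment to the next.

The lower bound concerns a restricted class of estimators and the loss of Definition 2.2. It is evidence of hardness for general polynomial-time algorithms, and does not prove such hardness. Our bounds match up to arbitrarily small powers of $n$, and we have not optimized the constants or the running time. The radius is fixed and the noise covariance is known. A growing radius, which corresponds to denoising at small noise, remains open, as does a matching lower bound for the denoising regret.

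## A Proof of Theorem 3.1

Standard inequalities used in the appendices are collected in Appendix E.

### A.1 Lower bound

Let $s=\lceil A\rceil$, and choose $s+1$ disjoint blocks of $b=\lfloor d/(s+1)\rfloor$ coordinates. Put $k=\lceil C_0\sqrt{n/d}\rceil$ for a large constant $C_0$. For large $d$ we have $k\le b^s$. Hence we can choose $k$ distinct tuples $a=(a_1,\dots,a_s)$, with $a_i$ in block $i$.

For each tuple, let $\sigma_a\in\{\pm1\}^b$ be a sign vector on the last block. With $\varrho=R/\sqrt{s+1}$, define

$$u_a=\varrho\big(e_{a_1}+\dots+e_{a_s}+\sigma_a/\sqrt b\big),\qquad\Gamma_\sigma=\frac12\delta_0+\frac1{2k}\sum_a\delta_{u_a}.$$

Then $|u_a|=R$. For $i$ in the last block, the entry $(a_1,\dots,a_s,i)$ of $M_{s+1}$ equals $\varrho^{s+1}\sigma_{a,i}/(2k\sqrt b)$.

Flipping one sign replaces one atom $u$ by $u'$, with $R^2-\langle u,u'\rangle=2\varrho^2/b$. Since $L_{\Gamma_\sigma}\ge1/2$, the two mixtures satisfy

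$$\mathrm{KL}\le\chi^2\le2\|L_{\Gamma_\sigma}-L_{\Gamma_{\sigma'}}\|_2^2=\frac{e^{R^2}-e^{\langle u,u'\rangle}}{k^2}\le\frac C{k^2d}.$$

For $C_0$ large, Pinsker's inequality shows that the laws of the $n$ samples are within total variation $1/2$. Under the uniform prior on $\sigma$, each sign is therefore guessed wrongly with probability at least $1/4$, even when the other signs are revealed. Summing over the $kb$ entries, every estimator of $M_{s+1}$ has Bayes squared Frobenius error at least $c/k$.

By (1), an estimate $q$ gives an estimate $\int qH_{s+1}\,d\gamma$ of $M_{s+1}$ with squared error at most $(s+1)!\,\|q-L_\Gamma\|_2^2$. This proves the lower bound.

For Hellinger loss, replace the estimate by a nearest mixture $P_{\Gamma'}$ in our finite family, which at most doubles its error. For any $h$,

$$\Big|\int h\,(p_\Gamma-p_{\Gamma'})\Big|^2\le2\,d_H^2(p_\Gamma,p_{\Gamma'})\int h^2(p_\Gamma+p_{\Gamma'}).$$

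Take $h=\langle T,H_{s+1}\rangle$ with $\|T\|_F=1$. The last integral is bounded by Lemma E.1 and Jensen's inequality. Thus $\|M_{s+1}(\Gamma)-M_{s+1}(\Gamma')\|_F^2\le Cd_H^2(p_\Gamma,p_{\Gamma'})$, and the same lower bound follows.

### A.2 Upper bound

For $|v|\le6R$, let

$$f_\Gamma(v)=\int e^{\langle u,v\rangle}d\Gamma(u)=\mathbb E\,e^{\langle X,v\rangle-|v|^2/2}.$$

The variable on the right has bounded variance, and $f_\Gamma$ is $C$-Lipschitz on this ball. Take a $(6R/n)$-net of the ball with at most $(3n)^d$ points. We may assume that $d\log n\le cn$, since $\|L_\Gamma\|_*$ is bounded on $\mathcal G_d$.

By a union bound, the median-of-means estimator approximates $f_\Gamma$ on the whole net within $C\sqrt{d\log n/n}$, with probability at least $1-1/n$. Choose $\hat\Gamma\in\mathcal G_d$ minimizing the largest discrepancy from these estimates. On that event, (1) gives

$$\|L_{\hat\Gamma}-L_\Gamma\|_*^2=\iint e^{6\langle u,v\rangle}\,d(\hat\Gamma-\Gamma)(u)\,d(\hat\Gamma-\Gamma)(v)\le2\sup_{|v|\le6R}|f_{\hat\Gamma}(v)-f_\Gamma(v)|\le C\sqrt{\frac{d\log n}n}.$$

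The complementary event contributes at most $C/n$. The Hellinger bound follows from Appendix D. ∎

## B Proof of Theorem 3.2

Fix $\delta\in(0,1/5)$ and an integer $k\ge1$, and write $\Lambda=\Lambda(k,d)$. Set

$$t_0=\lceil1/\delta\rceil,\qquad\eta=\big(\delta/(4t_0)\big)^2,\qquad N=e^{2t_0}\Lambda^{1+2\delta}.$$

We will show that

$$m\ge k^2N^{1+\delta}\quad\Longrightarrow\quad\mathbb E\|q-L_\Gamma\|_*^2\le C^J/k. \tag{4}$$

In this appendix, constants depend only on $R$ and $\delta$.

### B.1 Dimension of the search space

**Lemma B.1.** *For every realization of the data and all $1\le t<j\le J$,*

$$\dim U_j\le k^{1+1/t}\big(e^2d^{4\sqrt\eta}\big)^t.$$

*Consequently, $\dim U_j\le N$ for every $j\le J$.*

*Proof.* Assume $U_j\ne\{0\}$, and consider the density matrix $\sigma=P_{U_j}/\dim U_j$. For $I\subset[j]$, let $\sigma_I$ be obtained by tracing out the factors outside $I$, and let $S(I)$ be its von Neumann entropy. Put

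$$s_i=S([i]),\qquad s_0=0,\qquad\Delta_i=s_i-s_{i-1}.$$

Then $s_j=\log\dim U_j$.

By construction, $V_i\subset U_i\subset V_{i-1}\otimes\mathbb R^d$. Hence $\sigma_{[i]}$ is supported on $V_i$ for $i<j$, and

$$0\le s_i\le\log k\qquad(i<j). \tag{5}$$

Now let $2\le i\le j$. The matrix $\sigma_{[i]}$ is supported on $U_i$, and every unit vector $z\in U_i$ satisfies

$$|z-\tau_iz|=2|Q_iz|=2\langle z,B_iz\rangle^{1/2}\le2\sqrt\eta.$$

The trace distance between the projections onto two unit vectors is at most the distance between the vectors. By convexity, $\sigma_{[i]}$ and $\tau_i\sigma_{[i]}\tau_i$ are within trace distance $2\sqrt\eta$. Tracing out the last factor cannot increase this distance. Thus $\sigma_{[i-1]}$ and $\sigma_{[i-2]\cup\{i\}}$ are also within trace distance $2\sqrt\eta$.

Strong subadditivity (E3), followed by the continuity bound (E4), gives

$$\Delta_i\le S([i-2]\cup\{i\})-S([i-2])\le\Delta_{i-1}+\epsilon,\qquad\epsilon=4\sqrt\eta\log d+2.$$

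Therefore $\Delta_j\le\Delta_i+t\epsilon$ for $j-t\le i\le j-1$. Averaging over these $t$ indices and using (5),

$$s_j=s_{j-1}+\Delta_j\le s_{j-1}+\frac{s_{j-1}-s_{j-1-t}}t+t\epsilon\le\Big(1+\frac1t\Big)\log k+t\epsilon.$$

This proves the first claim.

For the second, $\dim U_1=d\le\Lambda$. If $1\le j-1\le t_0$, take $t=j-1$ and use also $\dim U_j\le d^j$, to get $\dim U_j\le e^{2t_0}d^\delta\Lambda$. Otherwise take $t=t_0$, to get $\dim U_j\le e^{2t_0}d^\delta k^{1+\delta}$. Both bounds are at most $N$, because $k,d\le\Lambda$. ∎

### B.2 Accuracy of the subspaces

**Sampling error.** Let $\epsilon_j=\|\hat A_j-P_{U_j}A_j|_{U_j}\|_{\rm op}$. Condition on the earlier batches, which determine $U_j$. By Lemma E.1, $\hat A_j$ is unbiased. The same lemma, applied to an orthonormal basis of $U_j$, gives for fixed $p\ge2$

$$\big(\mathbb E|v|^{2p}\big)^{1/p}\le C_p^j\,j!\,N.$$

Let $Y=\operatorname{Re}(vv^\top)$, so that $\|Y\|_{\rm op}\le|v|^2$. For a real unit vector $z$, Cauchy–Schwarz and Lemma E.1 give

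$$z^\top(\mathbb EY^2)z\le\mathbb E\big[|v|^2|z^\top v|^2\big]\le C^j(j!)^2N.$$

Also $(\mathbb E\max_{i\le m}|v_i|^4)^{1/2}\le m^{1/p}(\mathbb E|v|^{2p})^{1/p}$. Apply (E2) to the centered matrices, with $p=4/\delta$:

$$\mathbb E\epsilon_j\le C^jj!\,\log(2N)\Big(\sqrt{\frac Nm}+\frac N{m^{1-1/p}}\Big)\le\frac{C^jj!}k. \tag{6}$$

For the last step, $m\ge k^2N^{1+\delta}$ makes each term in parentheses at most $k^{-1}N^{-\delta/2}$.

**Discarded directions.** Define

$$\rho_j=\big\|(I-P_{V_j})A_j^{1/2}\big\|_{\rm op}^2=\sup_{\|T\|_F=1}\mathbb E\big\langle T,(I-P_{V_j})u^{\otimes j}\big\rangle^2,$$

where the expectation is over $u\sim\Gamma$ only. Note that $\rho_0=0$.

**Lemma B.2.** *For $1\le j\le J$,*

$$\rho_j\le R^2(1+\eta^{-2})\rho_{j-1}+R^{2j}/k+2\epsilon_j.$$

*Proof.* Write $I-P_{V_j}$ as the sum of the projections $I-P_{E_j}$, $P_{E_j}-P_{U_j}$ and $P_{U_j}-P_{V_j}$. Their ranges are orthogonal, so $\rho_j$ is at most the sum of the three corresponding squared norms.

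For the first, write a unit tensor as $T=\sum_aT_a\otimes e_a$. By Cauchy–Schwarz,

$$\big\langle T,(I-P_{E_j})u^{\otimes j}\big\rangle^2\le R^2\sum_a\big\langle T_a,(I-P_{V_{j-1}})u^{\otimes(j-1)}\big\rangle^2.$$

Taking expectations gives $\|(I-P_{E_j})A_j^{1/2}\|_{\rm op}^2\le R^2\rho_{j-1}$.

The second projection vanishes for $j=1$. For $j\ge2$ we have $Q_jA_j^{1/2}=0$, so

$$B_jP_{E_j}A_j^{1/2}=-P_{E_j}Q_j(I-P_{E_j})A_j^{1/2}.$$

On the orthogonal complement of $U_j$ in $E_j$, the eigenvalues of $B_j$ exceed $\eta$. Hence $\|(P_{E_j}-P_{U_j})A_j^{1/2}\|_{\rm op}^2\le\eta^{-2}R^2\rho_{j-1}$.

The third projection vanishes if $\dim U_j\le k$. Otherwise, let $z\in U_j$ be a unit vector orthogonal to $V_j$. By Weyl's inequality,

$$z^\top A_jz\le\lambda_{k+1}(\hat A_j)+\epsilon_j\le\lambda_{k+1}(P_{U_j}A_j|_{U_j})+2\epsilon_j\le R^{2j}/k+2\epsilon_j.\qquad∎$$

Induction with (6) now gives

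$$\mathbb E\rho_j\le C^jj!/k. \tag{7}$$

### B.3 From subspaces to the density

**Moment error.** Let $\ell\le2J$, $a=\lfloor\ell/2\rfloor$ and $b=\lceil\ell/2\rceil$. View $M_\ell$ as the matrix $\mathbb E[u^{\otimes a}(u^{\otimes b})^\top]$. For any tensor $z$ of order $b$, Cauchy–Schwarz gives

$$|(I-P_{V_a})M_\ell z|^2\le\rho_a\,\mathbb E\langle z,u^{\otimes b}\rangle^2.$$

Sum over an orthonormal basis of such $z$, and argue in the same way on the other side. This gives

$$\|M_\ell-P_{V_a}M_\ell P_{V_b}\|_F^2\le R^{2b}\rho_a+R^{2a}\rho_b.$$

Given the subspaces, $\hat M_\ell$ is unbiased for $P_{V_a}M_\ell P_{V_b}$ and lies in a space of dimension at most $k^2$. By Lemma E.1, its total variance is at most $k^2C^\ell\ell!/m$. Since $m\ge k^3$, (7) yields

$$\mathbb E\|\hat M_\ell-M_\ell\|_F^2\le C^\ell\ell!/k. \tag{8}$$

**Density error.** Let $\bar q=\sum_{\ell\le2J}\langle\hat M_\ell,H_\ell\rangle/\ell!$. By (1), (8), the bound $\|M_\ell\|_F\le R^\ell$ and the choice of $J$,

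$$\mathbb E\|\bar q-L_\Gamma\|_*^2\le C^J/k.$$

Given the tensors $\hat M_\ell$, the output $q$ is an average of $k$ independent polynomials of degree at most $2J$, each with mean $\bar q$. Lemma E.1 with $\Gamma=\delta_0$, together with (8), gives

$$\mathbb E\|q-\bar q\|_*^2\le\frac{6^{2J}}k\,\mathbb E\Big(\sum_{\ell\le2J}\frac{C^\ell\|\hat M_\ell\|_F}{\sqrt{\ell!}}\Big)^2\le\frac{C^J}k.$$

This proves (4).

**Choice of $k$.** The tail sum defining $J$ decays faster than any exponential in $J$. So for each constant $C$ there is $C'$ with $C^J\le C'k^\delta$. Since $(1+2\delta)(1+\delta)\le1+5\delta$, (4) gives a constant $C_1\ge1$ such that

$$n\ge C_1\big(k^2\Lambda(k,d)\big)^{1+5\delta}\quad\Longrightarrow\quad\mathbb E\|q-L_\Gamma\|_*^2\le Ck^{\delta-1}. \tag{9}$$

Take $k=\lfloor(C_1n^{5\delta})^{-1/2}/\psi(n,d)\rfloor$. If $k\ge1$, then (2) and the monotonicity of $\Lambda$ give $k^2\Lambda(k,d)\le n^{1-5\delta}/C_1$. Thus (9) applies, and the risk is at most $Cn^{4\delta}\psi(n,d)$. If $k=0$, the constant estimator meets this bound, because $\|L_\Gamma\|_*^2\le e^{6R^2}$. Replacing $\delta$ by $\delta/4$ gives the stated rate.

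**Running time.** No tensor is stored in ambient coordinates. An orthonormal basis $(z^{(j)}_\alpha)$ of $V_j$ is stored through the at most $k^2d$ coefficients in

$$z_\alpha^{(j)}=\sum_{\mu,a}K_j[\mu,a,\alpha]\;z_\mu^{(j-1)}\otimes e_a.$$

The matrix $B_j$ has size at most $kd$, and is computed from

$$\big\langle z_\alpha^{(j-1)}\otimes e_a,\ \tau_j(z_\beta^{(j-1)}\otimes e_b)\big\rangle=\sum_\mu K_{j-1}[\mu,b,\alpha]\,K_{j-1}[\mu,a,\beta].$$

For any $\zeta\in\mathbb C^d$, the coordinates of $P_{E_j}\zeta^{\otimes j}$ are those of $P_{V_{j-1}}\zeta^{\otimes(j-1)}$ tensored with $\zeta$. One matrix multiplication then gives the coordinates of its projection onto $U_j$ or $V_j$. Each $\hat M_\ell$ is stored as a matrix of size at most $k\times k$, and $q(x)$ is evaluated by the same recursion. All steps are polynomial in $n,d,k,J$, and $d,k,J\le n$. ∎

## C Proof of Theorem 3.3

We prove the following non-asymptotic statement, and choose its parameters at the end.

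**Proposition C.1.** *Fix $j\ge1$. There are $c,C_2>0$, depending only on $j$ and $R$, with the following property. Let $r\le d$, $k\le r^j$ and $D\ge1$ be positive integers, and suppose that*

$$\theta:=\frac{r^{j-1}}k+\frac n{k^2r^j}\le\frac1{C_2D^{j+3}}.$$

*Then there is a prior on measures in $\mathcal G_d$ with at most $2k$ atoms under which every estimator of coordinate degree at most $D$ has expected loss at least $c/k$.*

Since $\theta\ge\max\{1/k,1/r\}$, taking $C_2$ large makes $k/D$ and $r/D$ larger than any given constant.

### C.1 The prior

Let $w_1,\dots,w_k$ be independent and uniform on $\{\pm1\}^r$, embedded in the first $r$ coordinates. With $s=R^2/r$, let $\Gamma$ give mass $1/(2k)$ to each of the points $\pm\sqrt s\,w_a$.

Let $\mathcal E$ be the family of nonempty subsets of $[r]$ of even size. Write $\chi_S(w)=\prod_{i\in S}w_i$, and define

$$m_S=\frac1k\sum_{a=1}^k\chi_S(w_a),\qquad e_S(x)=e^{-R^2/2}\prod_{i\in S}\sinh(\sqrt s\,x_i)\prod_{i\in[r]\setminus S}\cosh(\sqrt s\,x_i).$$

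Expanding the exponential one coordinate at a time gives

$$L_\Gamma=L_m:=e_\emptyset+\sum_{S\in\mathcal E}m_Se_S.$$

Since $\Gamma$ is symmetric, $L_\Gamma\ge c_0:=e^{-R^2/2}$. By parity, the $e_S$ are orthogonal in $L^2(\gamma)$ and have mean zero for $S\ne\emptyset$, while $e_\emptyset$ has mean one. Their squared norms are $\omega_S=\sinh(s)^{|S|}\cosh(s)^{r-|S|}$. For large $r$,

$$s^{|S|}\le\omega_S\le2s^{|S|}. \tag{10}$$

Given an estimator $q$, put $\hat m_S=\omega_S^{-1}\int qe_S\,d\gamma$. This statistic has coordinate degree at most $D$, and Bessel's inequality gives

$$\|q-L_\Gamma\|_2^2\ge\sum_{|S|=2j}\omega_S(\hat m_S-m_S)^2. \tag{11}$$

Fix $S_0$ of size $2j$, and note that $\mathbb Em_{S_0}^2=1/k$. We will show that every statistic $F$ of coordinate degree at most $D$ satisfies

$$\big(\mathbb E[m_{S_0}F]\big)^2\le\frac1{2k}\,\mathbb EF^2. \tag{12}$$

This implies $\mathbb E(F-m_{S_0})^2\ge1/(2k)$. By (10) and (11), the risk is then at least $\binom r{2j}s^{2j}/(2k)\ge c/k$, which proves the proposition.

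We may assume that $F$ is symmetric in the samples. Indeed, symmetrizing preserves the left side of (12) and does not increase the right side.

### C.2 A lower bound on the second moment

For arbitrary $m\in\mathbb R^{\mathcal E}$, define

$$G(m)=\int F(x_1,\dots,x_n)\prod_{i=1}^nL_m(x_i)\,d\gamma^{\otimes n}.$$

Since $\int L_m\,d\gamma=1$, this is a polynomial of degree at most $D$. At the random point $m=m(w)$, it equals $\mathbb E[F\mid w]$.

Call $S\in\mathcal E$ *low* if $|S|<2j$, and *high* otherwise. Below, $\alpha$ is a multi-index on the low sets and $\beta$ is a multi-index on the high sets, with $|\alpha|+|\beta|\le D$. If $S_1,\dots,S_t$ lists $\alpha$ with multiplicity, put $\chi^\alpha=\prod_{a\le t}\chi_{S_a}(w_a)$. Define

$$a_{\alpha\beta}(G)=\mathbb E\big[\chi^\alpha\,\partial^\beta G(m)\big],$$

and write $(k)_t=k(k-1)\cdots(k-t+1)$.

**Lemma C.2.** *We have*

$$\mathbb EF^2\ge\sum_{\alpha,\beta}\frac{(k)_{|\alpha|}}{\alpha!}\,\frac{(c_0/n)^{|\beta|}}{\beta!\,\omega^\beta}\,a_{\alpha\beta}(G)^2.$$

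*Proof.* We first condition on $w$ and prove a bound of the type of Bhattacharyya (1946). Let $F_t=\mathbb E[F\mid w,X_1,\dots,X_t]$. Let $\bar F_t$ be obtained from $F_t$ by centering each of its $t$ arguments under $P_\Gamma$. The Hoeffding decomposition and $L_\Gamma\ge c_0$ give

$$\mathbb E[F^2\mid w]=\sum_t\binom nt\|\bar F_t\|^2_{L^2(P_\Gamma^{\otimes t})}\ge\sum_t\binom ntc_0^t\,\|\bar F_t\|^2_{L^2(\gamma^{\otimes t})}.$$

The difference $F_t-\bar F_t$ is a sum of functions that each omit an argument. It is therefore orthogonal to $e_{S_1}\otimes\dots\otimes e_{S_t}$ whenever $S_1,\dots,S_t\in\mathcal E$. Differentiating $G$ and using the symmetry of $F$,

$$\partial_{S_1}\cdots\partial_{S_t}G(m)=(n)_t\int\bar F_t\,(e_{S_1}\otimes\dots\otimes e_{S_t})\,d\gamma^{\otimes t}.$$

Apply Bessel's inequality, keeping only the tuples of high sets. A multi-index $\beta$ of size $t$ corresponds to $t!/\beta!$ tuples, and $(n)_t\le n^t$. Derivatives of order above $n$ vanish. Hence

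$$\mathbb E[F^2\mid w]\ge\sum_\beta\frac{(c_0/n)^{|\beta|}}{\beta!\,\omega^\beta}\big(\partial^\beta G(m)\big)^2.$$

Now average over $w$. The function $\partial^\beta G(m(w))$ is invariant under permutations of $w_1,\dots,w_k$. The orbit of $\chi^\alpha$ under these permutations consists of $(k)_{|\alpha|}/\alpha!$ orthonormal characters, and the orbits of different $\alpha$ are disjoint. A second use of Bessel's inequality proves the lemma. ∎

### C.3 An identity for the correlation

We next express $\mathbb E[m_{S_0}F]$ through the same numbers $a_{\alpha\beta}(G)$. For a function $h=\sum_{S\in\mathcal E}h_S\chi_S$ on the cube, with small coefficients, put

$$Z(h)=\mathbb E\,e^h,\qquad\mu_S(h)=\mathbb E[\chi_Se^h]/Z(h).$$

This is an exponential family. We parametrize it by the mean parameters of the low sets and the natural parameters of the high sets:

$$y_S=\mu_S(h)\quad(S\text{ low}),\qquad y_S=h_S\quad(S\text{ high}).$$

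**Lemma C.3.** *Near $h=0$ there is a convergent expansion, over multi-indices of all sizes,*

$$\mu_{S_0}=\sum_{\alpha,\beta}c_{\alpha\beta}\,\mu^\alpha h^\beta.$$

*With $t=|\alpha|+|\beta|$, the coefficients satisfy $|c_{\alpha\beta}|\le(32t)^t$. They vanish unless the symmetric difference of the sets in $\alpha$ and $\beta$, counted with multiplicity, is $S_0$.*

*Proof.* Allow complex coefficients, and let $\|\cdot\|_{\mathsf A}$ be the sum of the absolute values of the Fourier coefficients. This norm is submultiplicative.

For $\|h\|_{\mathsf A}\le1/2$, write $e^h=1+h+f$, where $\|f\|_{\mathsf A}\le\|h\|_{\mathsf A}^2$. Then $Z=1+\mathbb Ef$ and $|Z|\ge3/4$. The map

$$\mathcal N(h)=\frac{e^h}Z-1-h=\frac{f-\mathbb Ef-h\,\mathbb Ef}Z$$

is holomorphic and satisfies $\|\mathcal N(h)\|_{\mathsf A}\le2\|h\|_{\mathsf A}^2$. By Cauchy's estimate on discs of radius $1/16$, it is $\frac12$-Lipschitz on the ball $\|h\|_{\mathsf A}\le1/16$.

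The change of variables is $y=h+P_{\rm low}\,\mathcal N(h)$, where $P_{\rm low}$ keeps the low coefficients. For $\|y\|_{\mathsf A}\le1/32$, the map $h\mapsto y-P_{\rm low}\,\mathcal N(h)$ is a contraction of that ball into itself. Its fixed point is a uniform limit of holomorphic iterates, so it is holomorphic in $y$. Moreover, $|\mu_{S_0}|\le\|h+\mathcal N(h)\|_{\mathsf A}\le1$ there.

A monomial of degree $t$ involves at most $t$ variables. Set the others to zero, and apply Cauchy's estimate on the polydisc of radius $1/(32t)$. This gives the bound on $c_{\alpha\beta}$.

Finally, for $z\in\{\pm1\}^r$, the substitution $h_S\mapsto\chi_S(z)h_S$ multiplies each $\mu_S$ and each $y_S$ by $\chi_S(z)$. Uniqueness of the expansion gives the vanishing condition. ∎

**Lemma C.4.** *Every polynomial $G$ of degree at most $D$ satisfies*

$$\mathbb E[m_{S_0}G(m)]=\sum_{|\alpha|+|\beta|\le D}c_{\alpha\beta}\,k^{-|\beta|}\,a_{\alpha\beta}(G).$$

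*Proof.* Evaluate both sides on $G_h(m)=\exp(k\sum_Sh_Sm_S)$. At $m=m(w)$, this function equals $\prod_ae^{h(w_a)}$. By independence of the $w_a$,

$$\mathbb E[m_{S_0}G_h]=Z^k\mu_{S_0},\qquad k^{-|\beta|}a_{\alpha\beta}(G_h)=Z^k\mu^\alpha h^\beta.$$

Since $y=O(\|h\|_{\mathsf A})$, Lemma C.3 shows that the two sides differ by $O(\|h\|_{\mathsf A}^{D+1})$ as $h\to0$. Their Taylor coefficients in $h$ therefore agree up to order $D$. This is the stated identity for every monomial in $m$ of degree at most $D$. ∎

### C.4 Summing the coefficients

Define the weights

$$b_S=\frac2k\quad(S\text{ low}),\qquad b_S=\frac{n\,\omega_S}{c_0k^2}\quad(S\text{ high}).$$

As $D\le k/2$, we have $(k)_t\ge(k/2)^t$ for $t\le D$. Lemmas C.2 and C.4 and Cauchy–Schwarz give

$$\big(\mathbb E[m_{S_0}F]\big)^2\le\Sigma\cdot\mathbb EF^2,\qquad\Sigma=\sum_{1\le|\alpha|+|\beta|\le D}c_{\alpha\beta}^2\,\alpha!\,\beta!\,b^\alpha b^\beta.$$

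Let $g=\sum_{S\in\mathcal E}b_S\chi_S$. The sum of $b_{S_1}\cdots b_{S_t}$ over ordered tuples with symmetric difference $S_0$ is $\mathbb E[\chi_{S_0}g^t]$. Using Lemma C.3 and $\alpha!\,\beta!\le t^t$,

$$\Sigma\le\sum_{t=1}^D(1024\,t^3)^t\,\mathbb E[\chi_{S_0}g^t].$$

The weight $b_S$ depends only on $|S|$. So all Fourier coefficients of $g^t$ on sets of size $2j$ are equal, and Parseval's identity gives

$$\mathbb E[\chi_{S_0}g^t]\le\binom r{2j}^{-1/2}\|g\|_{2t}^t\le Cr^{-j}\|g\|_{2t}^t,$$

with norms taken on the cube. By hypercontractivity (E1), $\|\sum_{|S|=2i}\chi_S\|_{2t}\le(2Dr)^i$. With (10), and since $r/D$ is large,

$$\|g\|_{2t}\le\frac2k\sum_{1\le i<j}(2Dr)^i+\frac{2n}{c_0k^2}\sum_{i\ge j}\Big(\frac{2DR^4}r\Big)^i\le CD^j\theta.$$

Finally, $k\le r^j$ gives

$$k\Sigma\le C\sum_{t\ge1}\big(CD^{j+3}\theta\big)^t\le\frac12$$

for $C_2$ large enough. This proves (12), and with it Proposition C.1. ∎

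**Conclusion.** Let $\kappa_0>0$ solve $2\kappa_0+\lambda(\kappa_0)=\nu$. By (2) and (3), $\psi(n,d)$ is of order $d^{-\kappa_0}$. Put

$$\kappa=\kappa_0+\delta,\qquad k=\lceil d^\kappa\rceil,\qquad\lambda=\lambda(\kappa).$$

Then $n\le d^{2\kappa+\lambda-2\delta}$.

Let $j$ attain the maximum defining $\Lambda(d^\kappa,d)$. It can be chosen to depend only on $\kappa$, and it satisfies $\lambda/j\le1$ and $(j-1)\lambda/j\le\kappa$. Choose $\delta'>0$ with $j\delta'<\min\{\delta,\lambda-\kappa\}$, and let $r=\lfloor d^{\lambda/j-\delta'}\rfloor$. For large $d$,

$$r\le d,\qquad k\le r^j,\qquad\frac{r^{j-1}}k\le d^{-\min\{\delta',\kappa\}},\qquad\frac n{k^2r^j}\le d^{-\delta}.$$

Proposition C.1 thus applies with $D=\lfloor d^c\rfloor$ for a small $c>0$. It gives a risk of order at least $d^{-\kappa_0-\delta}$, which proves Theorem 3.3. ∎

## D Proof of Corollary 3.4

Write $L=L_\Gamma$ and $f=q-L$. By Jensen's inequality, $L(x)\ge\exp(\langle M_1,x\rangle-R^2/2)$, so $\|1/L\|_2\le C$. Apply (E1) to $f$ and to each of its partial derivatives. With Cauchy–Schwarz, this gives

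$$\int\frac{f^2+|\nabla f|^2}L\,d\gamma\le C\Big(\|f\|_4^2+\sum_i\|\partial_if\|_4^2\Big)\le C\sum_\ell(\ell+1)3^\ell\|f_\ell\|_2^2\le C\|f\|_*^2. \tag{13}$$

We have $(\sqrt{q_+}-\sqrt L)^2\le f^2/L$. Normalizing $\sqrt{q_+}$ in $L^2(\gamma)$ at most doubles its distance to the unit vector $\sqrt L$. Thus $d_H^2(\hat p,p_\Gamma)\le C\|f\|_*^2$.

For the denoiser, where $|f|>L/2$ we have $|\hat b-b_\Gamma|\le2R\le4R|f|/L$. Elsewhere $q\ge L/2$, and

$$\frac{\nabla q}q-b_\Gamma=\frac{\nabla f-b_\Gamma f}q.$$

Since $|b_\Gamma|\le R$, projecting onto the ball does not increase the error. In both cases, $|\hat b-b_\Gamma|\le C(|f|+|\nabla f|)/L$. Square this bound, integrate against $L\,d\gamma$, and apply (13) and Theorem 3.2. ∎

## E Useful results on moments and entropy

**(E1) Hypercontractivity** (see O'Donnell, 2014). Let $f$ be a real or complex function on Gaussian space or on the uniform cube, with orthogonal components $f_\ell$ of degree $\ell$. For $p\ge2$,

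$$\|f\|_p^2\le\sum_\ell(p-1)^\ell\|f_\ell\|_2^2.$$

**(E2) Sums of random matrices** (Tropp, 2016). For independent, centered, symmetric random matrices $Y_i$ of size at most $N$, and an absolute constant $C$,

$$\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}\le C\sqrt{\log(2N)}\,\Big\|\sum_i\mathbb EY_i^2\Big\|_{\rm op}^{1/2}+C\log(2N)\Big(\mathbb E\max_i\|Y_i\|_{\rm op}^2\Big)^{1/2}.$$

A density matrix $\sigma$ is a positive semidefinite matrix of trace one. Its von Neumann entropy $S=-\operatorname{tr}(\sigma\log\sigma)$ lies between $0$ and $\log\operatorname{rank}\sigma$. The trace distance between two density matrices is half the trace norm of their difference.

**(E3) Strong subadditivity** (Lieb and Ruskai, 1973). The partial traces of a density matrix on $\mathcal X\otimes\mathcal Y\otimes\mathcal Z$ satisfy

$$S(\mathcal{XYZ})-S(\mathcal{XY})\le S(\mathcal{XZ})-S(\mathcal X).$$

**(E4) Alicki–Fannes–Winter inequality** (Winter, 2016). If two density matrices on $\mathcal X\otimes\mathcal Y$ are within trace distance $\vartheta\le1$, their values of $S(\mathcal{XY})-S(\mathcal X)$ differ by at most $2\vartheta\log\dim\mathcal Y+2\log2$.

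**Lemma E.1.** *Let $X\sim P_\Gamma$ and $g\sim\gamma$ be independent, and put $\zeta=X+\mathrm ig$. Then $\mathbb E\zeta^{\otimes\ell}=M_\ell$. For every real tensor $T$ of order $\ell$ and every $p\ge2$,*

$$\big(\mathbb E|\langle T,\zeta^{\otimes\ell}\rangle|^p\big)^{1/p}\le(R+\sqrt{2p})^\ell\sqrt{\ell!}\,\|T\|_F.$$

*Proof.* We may assume that $T$ is symmetric. Write $\zeta=u+W$ with $W=\xi+\mathrm ig$, and condition on $u$. Then

$$\langle T,\zeta^{\otimes\ell}\rangle=\sum_{t=0}^\ell\binom\ell t\langle T_t,W^{\otimes t}\rangle,$$

where $T_t$ is the contraction of $T$ with $u^{\otimes(\ell-t)}$, so that $\|T_t\|_F\le R^{\ell-t}\|T\|_F$.

The law of $W$ is invariant under multiplication by a complex phase. Hence the terms with $t\ge1$ have mean zero, which proves the first claim. By Wick's formula, $\mathbb E|\langle T_t,W^{\otimes t}\rangle|^2=2^tt!\,\|T_t\|_F^2$. By (E1), the $L^p$ norm of $\langle T_t,W^{\otimes t}\rangle$ is then at most $(2p)^{t/2}\sqrt{t!}\,\|T_t\|_F$. Summing over $t$ proves the second claim. ∎
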